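\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\ACal}{\mathcal{A}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Zerb}{\mathbf{0}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Mats}{\Rbb^{n_1\times n_2}}
\newcommand{\NullZ}{\mathcal{N}(\ACal)\setminus\{\Zerb\}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}

\begin{document}
\title{A Short Proof of the Recovery Guarantee for Concave Rank Approximation}
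\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malek-Mohammadi, Babaie-Zadeh, and Skoglund characterized the exact recovery of low-rank matrices by minimization of a concave function of the singular values. They deduced that the largest recoverable rank lies between those of nuclear norm minimization and rank minimization. The difficulty of their theorem is contained in a quoted result, the concave Mirsky inequality. In this paper, we give a short proof of the whole theorem, that inequality included. The left-hand side of the inequality is a pseudometric, so it is enough to treat a perturbation of rank one. Such a perturbation moves the singular values across nonoverlapping intervals, and sliding these intervals to the origin gives a telescoping sum. Apart from the singular value decomposition and the trace, the only matrix tool is eigenvalue interlacing under a rank-one update. The concave function need not be smooth or even continuous.
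\end{abstract}

\begin{IEEEkeywords}
Affine Rank Minimization (ARM), Concave Mirsky Inequality, Interlacing, Nuclear Norm Minimization (NNM), Null-Space Property (NSP).
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{matrix} of low rank can often be identified from far fewer linear measurements than it has entries. Given a linear operator $\ACal:\Mats\to\Rbb^m$ and a vector $\bb\in\Rbb^m$, the direct approach is affine rank minimization (ARM),
\begin{equation}\label{RM}
\min_{\Xb}\ \rank(\Xb)\quad\text{subject to}\quad\ACal(\Xb)=\bb .
\end{equation}
This program is intractable in general, and its standard convex substitute \cite{RechFP10} is nuclear norm minimization (NNM),
\begin{equation}\label{NNM}
\min_{\Xb}\ \|\Xb\|_*\quad\text{subject to}\quad\ACal(\Xb)=\bb .
\end{equation}
Both are instances of
\begin{equation}\label{Fmin}
\min_{\Xb}\ F(\Xb)\triangleq\sum_{i=1}^n f(\sigma_i(\Xb))\quad\text{s.t.}\quad\ACal(\Xb)=\bb ,
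\end{equation}
where $f$ is concave and $\sigma_i(\Xb)$ are the singular values of $\Xb$.

Malek-Mohammadi, Babaie-Zadeh, and Skoglund \cite{MaleBS14} built a recovery algorithm on \eqref{Fmin}, with functions such as $f_\delta(x)=1-e^{-x/\delta}$. Their main recovery theorem \cite[Thm.~2]{MaleBS14} says that, for every $\delta>0$, the largest rank up to which \eqref{Fmin} recovers all matrices is at least that of \eqref{NNM} and at most that of \eqref{RM}. It comes with a necessary and sufficient null-space condition \cite[Lems.~2 and 3]{MaleBS14}. The hard step behind these results is the concave Mirsky inequality
\begin{equation}\label{CM}
\sum_{i=1}^n\big|f(\sigma_i(\Ab))-f(\sigma_i(\Bb))\big|\le\sum_{i=1}^n f(\sigma_i(\Ab-\Bb)),
\end{equation}
whose case $f(x)=x$ is classical \cite{Mirs60}.

In \cite{MaleBS14}, inequality \eqref{CM} is quoted from Zhang and Qiu \cite{ZhanQ10}. Yue and So \cite{YueS16} found a gap in the argument of \cite{ZhanQ10} and gave the first complete proof. They expand singular values to first order, minimize over the orthogonal group to reach the diagonal case, and finish with two limiting arguments. Audenaert \cite{Aude14} proved a stronger statement on partial sums, conjectured by Miao. He represents $f$ as a mixture of the functions $\min(x,t)$ and applies the Thompson--Freede inequalities after a case analysis of index sets. Foucart \cite{Fouc18} later published a simple proof of the concave Mirsky inequality and discussed its consequences for recovery. The case $f(x)=x^p$ is also studied in \cite{LaiLLW21}.

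Here, we prove the theorem of \cite{MaleBS14} and its null-space condition without assuming \eqref{CM}. The simplification comes from one observation: \emph{inequality \eqref{CM} follows from its own rank-one case by the triangle inequality}. In that case, interlacing allows every concave $f$ to be handled directly. Thus, the proof has no representation or approximation of $f$, no perturbation expansion, and no selection of index sets. It does not assume the inequalities of Mirsky, Lidskii, or Thompson and Freede.

We know of no earlier proof of \eqref{CM} along these lines,\footnote{The full texts of \cite{Fouc18,LaiLLW21} were not available to us, so we make no step-by-step comparison with those two papers.} but the ingredients have precedents. Splitting a perturbation into rank-one terms is a standard device in the theory of Krein's spectral shift function. The bounds of Combes, Hislop, and Nakamura \cite{CombHN01} and of Hundertmark and Simon \cite{HundS02} are the closest in spirit. The symmetric dilation below is used in \cite{Mirs60,YueS16,Aude14}, and the trace computation is the familiar one for eigenvalue perturbation in the trace norm. The passage from \eqref{CM} to the null-space condition follows \cite{OymaH10,YueS16,MaleBS14}. The comparison of null-space conditions through $f(x)/x$ is due to Gribonval and Nielsen \cite{GribN07}.

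Section \ref{sec:idea} specifies the admissible functions and explains the idea. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Closing comments appear in Section \ref{sec:con}.

\emph{Notations}: Throughout, $n=\min(n_1,n_2)$ and $N=n_1+n_2$. The singular values of $\Xb\in\Mats$ are $\sigma_1(\Xb)\ge\dots\ge\sigma_n(\Xb)$, and $\|\Xb\|_*$ is their sum. SVD abbreviates singular value decomposition. The eigenvalues of a symmetric matrix $\Sb$, taken with their signs, are $\lambda_1(\Sb)\ge\lambda_2(\Sb)\ge\cdots$. The null space of $\ACal$ is $\mathcal{N}(\ACal)$. The unit step $u$ is given by $u(0)=0$ and $u(x)=1$ for $x>0$. Empty sums are zero.

\section{The Rank-One Approach}\label{sec:idea}
\subsection{Properties of $f(\cdot)$}
\begin{property}\label{Prop}
The function $f:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and it vanishes at $0$ and nowhere else.
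\end{property}

Every function $f_\delta$ admitted in \cite{MaleBS14} has this property on $[0,\infty)$. The further assumptions made there (analyticity, strict concavity, and limit $1$ at infinity) will not be needed. Property \ref{Prop} also holds for $f=u$ and $f(x)=x$, which turn \eqref{Fmin} into \eqref{RM} and \eqref{NNM}, respectively.

Concavity will be used in two ways. First, an increment of $f$ cannot decrease when its interval is moved to the left:
\begin{equation}\label{slide}
f(a+\ell)-f(a)\le f(t+\ell)-f(t)
\end{equation}
for $0\le t\le a$ and $\ell\ge0$. Indeed, $a$ and $t+\ell$ are convex combinations of $t$ and $a+\ell$ with the weights interchanged, and \eqref{slide} is the sum of the two concavity inequalities. Second, concavity on $[0,y]$ and $f(0)=0$ give
\begin{equation}\label{ratio}
f(x)/x\ge f(y)/y,\qquad 0<x\le y .
\end{equation}

\subsection{The main idea}
Write the left-hand side of \eqref{CM} as
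\begin{equation*}
d_f(\Ab,\Bb)\triangleq\sum_{i=1}^n\big|f(\sigma_i(\Ab))-f(\sigma_i(\Bb))\big| .
\end{equation*}
This is the $\ell_1$ distance between a vector determined by $\Ab$ and one determined by $\Bb$, so $d_f$ obeys the triangle inequality. The SVD of $\Ab-\Bb$ leads from $\Bb$ to $\Ab$ in rank-one steps of sizes $\sigma_k(\Ab-\Bb)$. Therefore, it suffices to show that a step of size $s$ costs at most $f(s)$.

In one such step, the singular values cross nonoverlapping intervals of total length at most $s$. The cost is the sum of the increments of $f$ over these intervals. By \eqref{slide}, it cannot decrease if the intervals are laid end to end from the origin, and it is then at most $f(s)$.

\section{Performance Analysis}\label{sec:results}
In all statements, $f$ is any function with Property \ref{Prop}, and $\ACal$ is any linear operator from $\Mats$ to $\Rbb^m$.

\subsection{Perturbation of singular values}
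\begin{lemma}\label{RankOne}
Let $\Ab,\Bb\in\Mats$ satisfy $\Ab-\Bb=s\,\xb\yb^T$, where $s\ge0$ and $\xb,\yb$ are unit vectors. Then $d_f(\Ab,\Bb)\le f(s)$.
\end{lemma}

\begin{corollary}\label{Mirsky}
Inequality \eqref{CM} holds for all $\Ab,\Bb\in\Mats$; that is, $d_f(\Ab,\Bb)\le F(\Ab-\Bb)$.
\end{corollary}

\subsection{Uniqueness}
We say that \eqref{Fmin} \emph{recovers} $\Xb$ if $\Xb$ is its unique minimizer for $\bb=\ACal(\Xb)$. Equivalently, $F(\Xb+\Wb)>F(\Xb)$ for all $\Wb\in\NullZ$. The next lemma contains \cite[Lems.~2 and 3]{MaleBS14}.

\begin{lemma}\label{NSPLem}
Let $r\in\{0,\dots,n\}$. Program \eqref{Fmin} recovers all matrices of rank at most $r$ if and only if every $\Wb\in\NullZ$ satisfies
\begin{equation}\label{NSP}
\sum_{i\le r}f(\sigma_i(\Wb))<\sum_{i>r}f(\sigma_i(\Wb)).
\end{equation}
\end{lemma}

Let $r_f^*(\ACal)$ be the largest $r\in\{0,\dots,n\}$ for which \eqref{Fmin} recovers all matrices of rank at most $r$. It exists because the zero matrix is always recovered. Write $r^*_{\mathrm{nnm}}(\ACal)$ and $r^*_{\mathrm{arm}}(\ACal)$ for its values when $f(x)=x$ and $f=u$. The main theorem follows; the choice $f=f_\delta$ gives \cite[Thm.~2]{MaleBS14}.

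\begin{theorem}\label{Main}
For every $f$ with Property \ref{Prop} and every $\ACal$,
\begin{equation*}
r^*_{\mathrm{nnm}}(\ACal)\le r_f^*(\ACal)\le r^*_{\mathrm{arm}}(\ACal).
\end{equation*}
\end{theorem}

\emph{Remark 1.} These statements concern global minimizers of \eqref{Fmin}. The other two theorems of \cite{MaleBS14}, on the initialization and the iterations of the numerical algorithm, are neither used nor treated here. The same is true of the partial-sum version of \eqref{CM} in \cite{Aude14}.

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of Lemma \ref{RankOne} and Corollary \ref{Mirsky}}
We recall two textbook facts \cite[Secs.~4.3 and 7.3]{HornJ13}. The first is interlacing. For a symmetric $\Sb\in\Rbb^{N\times N}$ and $\zb\in\Rbb^N$,
\begin{equation}\label{interlace}
\lambda_j(\Sb+\zb\zb^T)\ge\lambda_j(\Sb)\ge\lambda_{j+1}(\Sb+\zb\zb^T),
\end{equation}
where the second inequality is omitted for $j=N$. It follows from the min-max principle, since the quadratic form of $\Sb+\zb\zb^T$ dominates that of $\Sb$ and equals it on $\zb^\perp$.

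The second fact is read off from the SVD. For $\Xb\in\Mats$, the symmetric dilation
\begin{equation*}
\widetilde{\Xb}\triangleq\begin{bmatrix}\Zerb&\Xb\\ \Xb^T&\Zerb\end{bmatrix}
\end{equation*}
has the eigenvalues $\pm\sigma_1(\Xb),\dots,\pm\sigma_n(\Xb)$ and $N-2n$ further zeros.

\begin{IEEEproof}[Proof of Lemma \ref{RankOne}]
Define the unit vectors
\begin{equation*}
\pb=\frac1{\sqrt2}\begin{bmatrix}\xb\\ \yb\end{bmatrix},\qquad
\qb=\frac1{\sqrt2}\begin{bmatrix}\xb\\ -\yb\end{bmatrix}.
\end{equation*}
Then $\widetilde{\Ab}-\widetilde{\Bb}=s\,\pb\pb^T-s\,\qb\qb^T$, so the two dilations have a common rank-one update
\begin{equation*}
\Mb\triangleq\widetilde{\Ab}+s\,\qb\qb^T=\widetilde{\Bb}+s\,\pb\pb^T .
\end{equation*}
Let $\alpha_j,\beta_j,\mu_j$ be the $j$th largest eigenvalues of $\widetilde{\Ab},\widetilde{\Bb},\Mb$. For $1\le i\le n$, let $[a_i,a_i+\ell_i]\subset[0,\infty)$ be the interval whose endpoints are $\alpha_i=\sigma_i(\Ab)$ and $\beta_i=\sigma_i(\Bb)$.

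By \eqref{interlace}, both $\alpha_i$ and $\beta_i$ lie in $[\mu_{i+1},\mu_i]$. Hence, the intervals do not overlap:
\begin{equation}\label{order}
a_{i+1}+\ell_{i+1}\le\mu_{i+1}\le a_i,\qquad 1\le i<n .
\end{equation}
Their total length is at most $s$, because $\mu_j\ge\max(\alpha_j,\beta_j)$ for all $j\le N$, and so
\begin{align}
2\sum_{i=1}^n\ell_i&=\sum_{j=1}^N|\alpha_j-\beta_j|
\le\sum_{j=1}^N\big[(\mu_j-\alpha_j)+(\mu_j-\beta_j)\big]\nonumber\\
&=\trace(\Mb-\widetilde{\Ab})+\trace(\Mb-\widetilde{\Bb})=2s .\label{length}
\end{align}

Put $t_i=\sum_{j=i+1}^n\ell_j$ for $0\le i\le n$. Then $t_n=0$, and $t_0\le s$ by \eqref{length}. For $i\ge1$, \eqref{order} shows that the intervals with index greater than $i$ lie in $[0,a_i]$ without overlapping, so $t_i\le a_i$. Since $t_i+\ell_i=t_{i-1}$, monotonicity of $f$ and \eqref{slide} give
\begin{align*}
d_f(\Ab,\Bb)&=\sum_{i=1}^n\big[f(a_i+\ell_i)-f(a_i)\big]\\
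&\le\sum_{i=1}^n\big[f(t_{i-1})-f(t_i)\big]=f(t_0)\le f(s),
\end{align*}
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{Mirsky}]
Take an SVD $\Ab-\Bb=\sum_{k=1}^n s_k\xb_k\yb_k^T$, and set $\Bb_k=\Bb+\sum_{j\le k}s_j\xb_j\yb_j^T$. Then $\Bb_0=\Bb$ and $\Bb_n=\Ab$. By the triangle inequality and Lemma \ref{RankOne},
\begin{equation*}
d_f(\Ab,\Bb)\le\sum_{k=1}^n d_f(\Bb_k,\Bb_{k-1})\le\sum_{k=1}^n f(s_k),
\end{equation*}
and the last sum is $F(\Ab-\Bb)$.
\end{IEEEproof}

\subsection{Proofs of Lemma \ref{NSPLem} and Theorem \ref{Main}}
In this subsection, $\Wb$ is an arbitrary element of $\NullZ$, and $w_i=\sigma_i(\Wb)$.

\begin{IEEEproof}[Proof of Lemma \ref{NSPLem}]
Assume \eqref{NSP}, and let $\rank(\Xb)\le r$. Apply Corollary \ref{Mirsky} to $\Wb$ and $-\Xb$. As $\sigma_i(\Xb)=0$ for $i>r$,
\begin{align*}
F(\Xb+\Wb)&\ge\sum_{i\le r}\big[f(\sigma_i(\Xb))-f(w_i)\big]+\sum_{i>r}f(w_i)\\
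&>F(\Xb).
\end{align*}
Thus, $\Xb$ is recovered.

Conversely, assume that all matrices of rank at most $r$ are recovered. Let $\Wb_r$ be the sum of the first $r$ terms of an SVD of $\Wb$. Recovery of $-\Wb_r$ gives $F(-\Wb_r)<F(\Wb-\Wb_r)$, which is \eqref{NSP}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Main}]
First, let $r=r^*_{\mathrm{nnm}}(\ACal)$. Lemma \ref{NSPLem} for the identity function gives $\sum_{i\le r}w_i<\sum_{i>r}w_i$. In particular, $r<n$ and $w_{r+1}>0$. Put $c=f(w_{r+1})/w_{r+1}>0$. By \eqref{ratio} and $f(0)=0$, we have $f(w_i)\le cw_i$ for $i\le r$ and $f(w_i)\ge cw_i$ for $i>r$. Consequently,
\begin{equation*}
\sum_{i\le r}f(w_i)\le c\sum_{i\le r}w_i<c\sum_{i>r}w_i\le\sum_{i>r}f(w_i).
\end{equation*}
Since $\Wb$ was arbitrary, Lemma \ref{NSPLem} yields $r\le r_f^*(\ACal)$.

Next, let $r=r_f^*(\ACal)$, so that \eqref{NSP} holds. No term on its right-hand side exceeds any of the $r$ terms on its left-hand side. The right-hand side must therefore have more than $r$ nonzero terms. This means that \eqref{NSP} also holds with $u$ in place of $f$, and Lemma \ref{NSPLem} yields $r\le r^*_{\mathrm{arm}}(\ACal)$.
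\end{IEEEproof}

\section{Conclusion}\label{sec:con}
The recovery guarantee of \cite{MaleBS14} and its necessary and sufficient null-space condition were derived from rank-one interlacing. The concave Mirsky inequality, which carries the difficulty of these results, was reduced to a single rank-one step and then to a telescoping sum. Because no regularity of $f$ is required, one argument covers the nuclear norm, the Schatten-$p$ quasi-norms, the smooth approximations of \cite{MaleBS14}, and the rank itself.

\end{document}
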